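\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[total={6.4in,8.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf On the Limit Theory of Kernel Value Search for Treatment Initiation Time: A Counterexample and a Short Proof of Corrected Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best time to start a therapy can differ between patients. Chen et al.\ (2021) estimate it by maximizing a kernel estimator of restricted mean residual lifetime. Their main results assert a normal limit for the maximizer and a weighted chi-squared limit for the maximum. We show that both assertions are false as stated, so neither can be proved at full strength: in a smooth model meeting all of their conditions, both normalized statistics converge to zero almost surely. We then give a short proof of corrected theorems, under somewhat stronger regularity conditions and a different bandwidth range. The covariate bandwidths drop out of the rates, the estimated optimal value is asymptotically normal after centering, and a weighted chi-squared law describes the regret instead. The proof treats the criterion as a weighted sum of outcomes and rests on one bound for the weights.
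\end{abstract}

\section{Introduction}

A physician who has chosen a therapy, such as chemotherapy after breast surgery, must still choose its starting date. \citet{chen} learn a covariate-dependent date from censored data. They maximize a kernel estimate $M_n(\beta)$ of the value $M(\beta)$ of a parametric rule, with bandwidths $h_1\in\mathbb R^p$ for the covariates and $h$ (their $h_2$) for the initiation time. Let $\hat\beta$ and $\beta_0$ maximize $M_n$ and $M$. Write $|h_1|$ for the product of the entries of $h_1$, and put $s_n=n|h_1|h^3$. Their Theorem 1 concerns consistency. Their main results, Theorems 2 and 3, state that
\begin{equation}\label{claim}
s_n^{1/2}(\hat\beta-\beta_0)\rightsquigarrow\mathcal N(0,D^{-1}\Sigma_UD^{-1}),
\qquad
s_n\{M_n(\hat\beta)-M(\beta_0)\}\rightsquigarrow\tfrac12\sum_l a_l\chi^2_{1,l}.
\end{equation}
Here $D$ is the Hessian of $M$ at $\beta_0$, the matrix $\Sigma_U$ is recalled in \eqref{SU}, the $a_l$ are the eigenvalues of $-\Sigma_UD^{-1}$, and the $\chi^2_{1,l}$ are independent $\chi^2_1$ variables. We refer throughout to the arXiv version of July 2021.

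The simpler proof of \eqref{claim} that one might hope for does not exist, because both statements in it are false. The aim of this article is to show this and to prove correct replacements as simply as possible.

The difficulty is that $M_n$ integrates a kernel regression over the covariates, and integration reduces variance. Lemma 4 of \citet{chen} arrives at a covariance function $c(x,y)$ that vanishes for $x\ne y$. Their Lemma 3 then evaluates $\iint c(x,y)a(x)a(y)^T\,dx\,dy$ as $\int c(x,x)a(x)a(x)^T\,dx$. But the diagonal has measure zero, so the double integral is zero.

The ideas behind the correct rates are known. \citet{newey} showed that averaging a kernel regression over some coordinates removes them from the rate. \citet{parzen} and \citet{muller} studied peaks of kernel estimators by the Taylor expansion that we also use; the location has rate $(nh^3)^{1/2}$ and the height has rate $(nh)^{1/2}$. Closest to our corrected results is \citet{flores}, who treated the location and height of the peak of an average dose-response curve, that is, the best constant rule. For related kernel methods with continuous treatments, see \citet{kennedy} and \citet{kallus}. The uncensored version of $M_n$ is due to \citet{zhu}, whose Theorem 2 also uses the normalization $s_n^{1/2}$.

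We make three contributions. First, a crude uniform bound gives consistency and already contradicts \eqref{claim}. Second, we obtain the correct limits for covariate-dependent rules and censored outcomes. Third, we show that \eqref{claim} fails throughout a broad class of models and bandwidths. Besides a standard Kaplan--Meier bound, the proofs need only Bernstein's inequality, Lindeberg's theorem and Taylor's formula. They use no VC theory, no weak convergence of processes and no lemma of \citet{chen}.

Section \ref{sec:method} recalls the method and introduces the example. Section \ref{sec:prop} states the results, and Section \ref{sec:dis} describes their limitations. The theorems are proved in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Definitions}

A patient has covariates $X\in\X\subset\mathbb R^p$ with density $f_X$, an assigned initiation time $A^*\in[0,a_0]$, potential survival times $T^*(a)$, and a censoring time $C\le\tau$, where $a_0<\tau$. We keep assumptions (A1)--(A4) of \citet{chen}. They say that the survival time is $T=T^*(A^*)$, that $T^*(\cdot)$ is independent of $A^*$ given $X$, and that $C$ is independent of $(T,A^*,X)$. For $n$ independent patients we observe $X$, $\tilde T=\min(T,C)$ and $I(T\le C)$, together with $A^*$ if $A^*\le\tilde T$.

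Put $S_C(t)=\pr(C\ge t)$ and $S_T(t;a,x)=\pr(T\ge t\mid A^*=a,X=x)$. Given a link $\phi:\mathbb R\to(0,a_0)$, the rule $\beta\in\mathbb R^{p+1}$ starts treatment at $\phi(\tilde x^T\beta)$, where $\tilde x=(1,x^T)^T$. Its value is
\[
M(\beta)=\int_\X m\{\phi(\tilde x^T\beta),x\}f_X(x)\,dx,
\qquad
m(a,x)=\int_{a_0}^\tau\frac{S_T(t;a,x)}{S_T(a_0;a,x)}\,dt .
\]

\subsection{An Example}\label{sec:ex}

Take $p=1$, $a_0=1$, $C\equiv\tau=2$ and $\phi(u)=e^u/(1+e^u)$. Let $X$ and $A^*$ be uniform on $[0,1]$ and let $\mathcal E$ be standard exponential, all three independent. Define
\[
T^*(a)=1+\frac{\mathcal E}{1+\{a-\phi(X)\}^2}.
\]
Then $S_T(t;a,x)=\exp(-(t-1)_+[1+\{a-\phi(x)\}^2])$. Hence $m(a,x)=\ell[\{a-\phi(x)\}^2]$, where $\ell(y)=\int_0^1e^{-(1+y)t}\,dt$ has negative derivative. So $M$ has the unique maximizer $\beta_0=(0,1)^T$, with Hessian
\[
D=2\ell'(0)G,\qquad G=\int_0^1\phi'(x)^2\,\tilde x\tilde x^T\,dx ,
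\]
and $G$ is positive definite.

This maximum is well separated on all of $\mathbb R^2$. Indeed, if $\|\beta\|\to\infty$ and $\beta/\|\beta\|$ converges, then $\phi(\tilde x^T\beta)$ tends to $0$ or $1$ for all but at most one $x$. Since $\phi(x)\in[1/2,3/4]$, we get $\limsup_{\|\beta\|\to\infty}M(\beta)\le\ell(1/16)<\ell(0)=M(\beta_0)$.

\subsection{Estimation procedure}

Fix an increasing transformation $g$ of the initiation time, and set
\[
q_\beta(x)=g\{\phi(\tilde x^T\beta)\},\quad Z_i=g(A_i^*),\quad R_i=I(\tilde T_i\ge a_0),\quad
Y_i=R_i\int_{a_0}^{\tilde T_i}\frac{S_C(a_0)}{S_C(t)}\,dt .
\]
The variable $Z_i$ is observed whenever $R_i=1$. Let $\hat Y_i$ be $Y_i$ with $S_C$ replaced by its Kaplan--Meier estimator. Let $f(z,x)$ be the sub-density of $(Z,X)$ on $\{R=1\}$. Let $r(z,x)$ and $v(z,x)$ be the mean and variance of $Y$ given $(Z,X,R)=(z,x,1)$. Because $\pr(\tilde T\ge t\mid A^*=a,X=x)=S_T(t;a,x)S_C(t)$, we have $r\{g(a),x\}=m(a,x)$.

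For a kernel $K$, write $K_h(t)=K(t/h)/h$, and let $K_{h_1}$ be the corresponding product kernel on $\mathbb R^p$. Define
\[
k_i(z,x)=R_iK_{h_1}(X_i-x)K_h(Z_i-z),\qquad \hat f=\frac1n\sum_ik_i,\qquad \hat f_X(x)=\frac1n\sum_iK_{h_1}(X_i-x).
\]
Exchanging the sum and the integral in the criterion of \citet{chen} gives
\begin{equation}\label{Mn}
M_n(\beta)=\sum_{i=1}^nw_i(\beta)\hat Y_i,\qquad
w_i(\beta)=\frac1n\int_\X\frac{k_i\{q_\beta(x),x\}}{\hat f\{q_\beta(x),x\}}\,\hat f_X(x)\,dx .
\end{equation}
Let $\hat\beta$ be a measurable maximizer of $M_n$ over a set $\B\subseteq\mathbb R^{p+1}$, which may be unbounded.

\section{Asymptotic properties}\label{sec:prop}

The claims \eqref{claim} are made under six conditions:
\begin{itemize}
\item C1 and C6 ask for a well-separated maximum on a bounded set, and a negative definite Hessian near it.
\item C2 bounds $S_C(\tau)$ and $S_T(a_0;a,x)$ away from zero.
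\item C3 asks for three bounded derivatives in $(a,x)$ of $S_T$ and of the density of $(A^*,X)$ on $[0,a_0]\times\X$. It also asks for two derivatives of $\phi$, the first bounded, and four of $g$.
\item C4 lists kernel conditions, which the Gaussian kernel meets.
\item C5 requires $s_n\to\infty$ and $n|h_1|h(\|h_1\|^2+h^2)^2\to0$.
\end{itemize}
Write $q=q_{\beta_0}$, let $\dot q$ be the gradient of $q_\beta$ in $\beta$, here at $\beta_0$, and put $\sigma^2(x)=f_X(x)^2\,(v/f)\{q(x),x\}$. In this notation the matrix that \citet{chen} give for $p=1$ is
\begin{equation}\label{SU}
\Sigma_U=\|K\|_2^2\,\|K'\|_2^2\int_\X\sigma^2(x)\,\dot q(x)\dot q(x)^T\,dx .
\end{equation}

Our results use the following conditions.
\begin{enumerate}
\item[B1] The point $\beta_0$ is interior to $\B$, and $D$ is negative definite. For each $\epsilon>0$, $\sup\{M(\beta):\beta\in\B,\ \|\beta-\beta_0\|\ge\epsilon\}<M(\beta_0)$.
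\item[B2] $T$ has a continuous distribution, $\pr(T>\tau)>0$, and $S_C(\tau)>0$.
\item[B3] $\X$ is a compact rectangle on which $f_X$ is Lipschitz. The functions $\phi$ and $g$ are $C^3$ on $\mathbb R$ and $(0,a_0)$, and $g$ is strictly increasing. Let $\Z$ be the closure of the range of $g$. On $\Z\times\X$, the functions $f$, $r$ and their derivatives up to order three are bounded, and $v$ is continuous and positive. Some compact interval $J\subseteq\Z$ contains $q_\beta(x)$ for all $(\beta,x)\in\B\times\X$, and $f>0$ on $J\times\X$.
\item[B4] $K$ is a symmetric $C^3$ probability density, and $(1+|u|)^4K^{(j)}(u)$ is bounded for $0\le j\le3$.
\item[B5] $h\to0$, $\|h_1\|=O(h)$ and $s_n/\log n\to\infty$.
\item[B6] $nh^5/\log n\to\infty$ and $h_1/h\to\rho\in[0,\infty)^p$.
\end{enumerate}

Conditions B1--B5 are not implied by C1--C6. The main additions are the rectangular support, positivity of $f$, the stronger requirements on $K$ and $\phi$, and the bandwidth comparison and logarithm in B5. Positivity is also used in the consistency proof of \citet{chen}, although it is not among their conditions. Condition B3 permits $\B=\mathbb R^{p+1}$ when $g$ is bounded, and an unbounded $g$ when $\B$ is bounded. None of this affects the counterexample, which meets both sets of conditions.

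\begin{theorem}\label{t1}
Under B1--B5, almost surely,
\[
\sup_{\beta\in\B}|M_n(\beta)-M(\beta)|=O(h),\qquad \|\hat\beta-\beta_0\|^2=O(h).
\]
\end{theorem}

\begin{corollary}\label{cor}
In the example of Section \ref{sec:ex}, take $g(a)=a$, the Gaussian kernel and $h_1=h=n^{-2/9}$. Let $\B$ be $\mathbb R^2$ or any neighborhood of $\beta_0$. Then C1--C6 hold and both limits in \eqref{claim} are nondegenerate, but both statistics in \eqref{claim} converge to zero almost surely. The same is true if the integral in \eqref{Mn} is taken over $\mathbb R$.
\end{corollary}

\begin{proof}
Here $R_i=1$ and $f=f_X=1$. Section \ref{sec:ex} shows that B1--B4, C1--C4 and C6 hold, with $J=[0,1]$. Since $s_n=n^{1/9}$ and $nh^6=n^{-1/3}$, B5 and C5 hold too. Also $\sigma^2(x)=\mathrm{var}\{\min(\mathcal E,1)\}$, so $\Sigma_U$ is a positive multiple of $G$, and both limits are nondegenerate. However, by Theorem \ref{t1},
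\[
s_n\|\hat\beta-\beta_0\|^2+s_n|M_n(\hat\beta)-M(\beta_0)|=O(s_nh)=O(n^{-1/9}).
\]
Finally, $0\le\hat Y_i\le1$. Integrating over $\mathbb R$ therefore changes $M_n$ by at most $1-\int_\X\hat f_X$, which is $O(h)$ by Lemma \ref{l2}(a) below. The first bound of Theorem \ref{t1} persists, and the second is deduced from the first.
\end{proof}

There is no censoring before $\tau$ in this example, so $M_n$ is also the criterion of \citet{zhu}. The same objection thus applies to their normalization.

To state the correct limits, let $\bm{K}$-type products be written $K_{[p]}(u)=\prod_lK(u_l)$, let $\circ$ denote the entrywise product, and define
\begin{gather*}
L_x(t)=\int K\{t+(\rho\circ u)^T\nabla_xq(x)\}K_{[p]}(u)\,du,\\
\Gamma_0=\int_\X\|L_x\|_2^2\,\sigma^2(x)\,dx,\qquad
\Gamma_1=\int_\X\|L_x'\|_2^2\,\sigma^2(x)\,\dot q(x)\dot q(x)^T\,dx .
\end{gather*}
Put $b_n=h^2+\gamma\|h_1\|$, where $\gamma=\sup_x|\partial_zr\{q(x),x\}|$. If the rule $\beta_0$ maximizes $m(\cdot,x)$ for every $x$, then $\gamma=0$.

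\begin{theorem}\label{t2}
Under B1--B6,
\[
\hat\beta-\beta_0=(nh^3)^{-1/2}\xi_n+O_p(b_n),\qquad \xi_n\rightsquigarrow\mathcal N(0,D^{-1}\Gamma_1D^{-1}).
\]
In particular, $(nh^3)^{1/2}(\hat\beta-\beta_0)$ has this normal limit if $nh^3b_n^2\to0$.
\end{theorem}

When $\rho=0$ we have $L_x=K$. For $p=1$ the correction then consists of deleting $h_1$ from the rate and $\|K\|_2^2$ from \eqref{SU}.

\begin{theorem}\label{t3}
Assume B1--B6 and $nh^3b_n^2\to0$.
\begin{enumerate}
\item[(a)] Both $nh^3\{M(\beta_0)-M(\hat\beta)\}$ and $nh^3\{M_n(\hat\beta)-M_n(\beta_0)\}$ converge in distribution to $\frac12\sum_{l=1}^{p+1}\nu_l\chi^2_{1,l}$, where the $\nu_l$ are the eigenvalues of $-\Gamma_1D^{-1}$.
\item[(b)] There are constants $\mu_n=O(\|h_1\|+h^2)$ such that
\[
(nh)^{1/2}\{M_n(\hat\beta)-M(\beta_0)-\mu_n\}\rightsquigarrow\mathcal N(0,\Gamma_0).
\]
\end{enumerate}
\end{theorem}

Since $\Gamma_0>0$, convergence of types shows that, under these hypotheses, no deterministic centering and scaling of $M_n(\hat\beta)$ has a nondegenerate weighted chi-squared limit. If $\gamma=0$ and all bandwidths equal $n^{-\alpha}$, the bandwidth conditions of Theorem \ref{t3} read $1/7<\alpha<\min\{1/5,1/(p+3)\}$. For $p=2$ this is exactly the range allowed by C5. For $p=1$ and any $\gamma$, one can take $h_1=n^{-1/3}$ and $h=n^{-1/6}$, which also satisfies C5.

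The last theorem does not need B6. It shows that the failure of \eqref{claim} is not special to our example.

\begin{theorem}\label{t4}
Under B1--B5 and C5, there are constants $m_n$ such that $s_n^{1/2}(\hat\beta-\beta_0)$ and $s_n\{M_n(\hat\beta)-m_n\}$ converge to zero in probability. Hence neither statistic in \eqref{claim} has a nondegenerate limit.
\end{theorem}

\section{Discussion}\label{sec:dis}

Under B1--B5 the estimator of \citet{chen} is consistent, and when C5 also holds it converges faster than they claim. What fails is the distribution theory.

Our replacements do not cover every case allowed by C1--C6. Besides the added regularity, they need $nh^5/\log n\to\infty$, which makes the Hessian of $M_n$ converge. This excludes the order $n^{-1/5}$ used in the numerical work of \citet{chen}. For $p=1$ and that bandwidth, Theorem \ref{t4} rules out \eqref{claim}, but we do not identify the correct limit. Also, B5 and $nh^3b_n^2\to0$ are compatible only for $p\le3$, and only for $p=1$ if $\gamma>0$. In the other cases the bias term in Theorem \ref{t2} remains. Finally, we do not claim that $\mu_n$ is negligible or that the bootstrap is valid.

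\appendix
\section*{Appendix: Proofs for the Asymptotic Properties}

\section*{A1. Proofs of Theorems 1--4}

\subsection*{Notation and Lemmas}

Conditions B1--B5 are in force and $n$ is large. The symbol $\lesssim$ hides constants free of $n,i,z,x,\beta$. For random quantities, $O$ and $o$ without a subscript hold almost surely. Fix a closed ball $\B_0\subseteq\B$ centered at $\beta_0$. The set $J_0=\{q_\beta(x):\beta\in\B_0,\ x\in\X\}\subseteq J$ is compact and lies in the interior of $\Z$.

Write $\partial=\partial/\partial z$ and $\nabla=\partial/\partial\beta$, and let $\av{\psi}$ be the function $\beta\mapsto\int_\X\psi\{q_\beta(x),x\}\,dx$. Then
\begin{equation}\label{chain}
\nabla\av{\psi}=\av{(\partial\psi)\dot q},\qquad
\nabla^2\av{\psi}=\av{(\partial^2\psi)\dot q\dot q^T+(\partial\psi)\ddot q},
\end{equation}
where $\dot q=\nabla q_\beta$ and $\ddot q=\nabla^2q_\beta$ are bounded on $\B_0\times\X$. Define
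\begin{gather*}
\varepsilon_i=R_i\{Y_i-r(Z_i,X_i)\},\qquad e_i(z,x)=k_i(z,x)\{r(Z_i,X_i)-r(z,x)\},\qquad \hat e=\frac1n\sum_ie_i,\\
\hat\lambda=\hat f_X/\hat f,\qquad \lambda_n=E\hat f_X/E\hat f,\qquad \lambda=f_X/f .
\end{gather*}
Then $M=\av{rf_X}$ and $w_i=\av{k_i\hat\lambda}/n$, and \eqref{Mn} splits exactly as
\begin{equation}\label{split}
M_n=\underbrace{\av{r\hat f_X}}_{P_n}+\underbrace{\av{\hat e\hat\lambda}}_{Q_n}
+\underbrace{\textstyle\sum_iw_i\varepsilon_i}_{N_n}+\underbrace{\textstyle\sum_iw_i(\hat Y_i-Y_i)}_{H_n}.
\end{equation}

Let $\bar k_i$ be $k_i$ with $K(u)$ replaced by $(1+|u|)^{-2}$. Condition B4, the bounds on $f$, $r$ and their derivatives, and $\|h_1\|=O(h)$ give, for $0\le j\le2$,
\begin{equation}\label{env}
|\partial^jk_i|\lesssim h^{-j}\bar k_i,\qquad |\partial^je_i|\lesssim h^{1-j}\bar k_i,\qquad
\bar k_i\le(|h_1|h)^{-1},\qquad E\bar k_i\lesssim1 .
\end{equation}
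Bounding the treatment kernel by $1/h$ and integrating the covariate kernel gives
\begin{equation}\label{key}
\av{\bar k_i}\lesssim 1/h .
\end{equation}
This is the bound that removes $|h_1|$ from the rates.

We use one outside result on censoring \citep[Theorem 1]{blm}. Let $\hat F$ be the Kaplan--Meier estimator of a distribution function $F$ under independent censoring with distribution function $F^c$. Then, for an absolute constant $c_0$ and all $y>0$,
\[
\pr\{n^{1/2}\|(1-F^c)(\hat F-F)\|_\infty>y\}\le2.5\exp(-2y^2+c_0y).
\]
Applying this to $C$ censored by $T$, and using B2, we obtain
\begin{equation}\label{km}
\max_i|\hat Y_i-Y_i|\ \text{ is both }\ O_p(n^{-1/2})\ \text{ and }\ O\{(\log n/n)^{1/2}\}.
\end{equation}

The following lemmas are proved in Section A2. Theorem \ref{t1} and the counterexample need only Lemmas \ref{l1} and \ref{l2}(a).

\begin{lemma}\label{l1}
Let $\zeta_1,\dots,\zeta_n$, $n\ge3$, be independent random functions on a bounded Euclidean set $\Theta$, each Lipschitz with constant $n^c$. Suppose that $|\zeta_i|\le\alpha_n$ and $\sum_iE|\zeta_i|\le c$ on $\Theta$, where $1/n\le\alpha_n\le1/\log n$. Then, for some $c'$ depending only on $c$ and $\Theta$,
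\[
\pr\Big\{\sup_\Theta\Big|\sum_i(\zeta_i-E\zeta_i)\Big|>c'(\alpha_n\log n)^{1/2}\Big\}\le n^{-2}.
\]
\end{lemma}

\begin{lemma}\label{l2}
(a) We have $\int_\X|E\hat f_X-f_X|=O(\|h_1\|)$ and $\int_\X|\hat f_X-f_X|=O(h)$. Uniformly on $J\times\X$, the quantities $1/\hat f$, $\lambda_n$, $n^{-1}\sum_i\bar k_i$ and $\hat e/h$ are $O(1)$, while $\hat\lambda-\lambda_n$ and $n^{-1}\sum_ik_i\varepsilon_i$ are $o(h)$.

(b) Uniformly on $J_0\times\X$,
\[
\lambda_n\to\lambda,\quad \partial\hat\lambda=O(1),\quad \partial^2\hat\lambda=o(1/h),\quad \partial\hat e=O(h),\quad \partial^2\hat e=o(1).
\]
Uniformly on $\B_0$, the integrals $\av{|\hat e|}$, $\av{|E\hat e|}$ and $\av{|\partial E\hat e|}$ are $O(h^2)$.
\end{lemma}

\begin{lemma}\label{l3}
(a) For $0\le j\le2$, uniformly on $\B_0$,
\[
\nabla^jN_n=O\big[h^{-j}\{\log n/(nh)\}^{1/2}\big],\qquad \nabla^jH_n=O_p(h^{-j}n^{-1/2}).
\]
(b) If $h_1/h\to\rho$, then $(nh^{2j+1})^{1/2}\nabla^jN_n(\beta_0)\rightsquigarrow\mathcal N(0,\Gamma_j)$ for $j=0,1$.
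\end{lemma}

\subsection*{Proof of Theorem 1}

By Lemma \ref{l2}(a), each of $P_n-M$, $Q_n$ and $N_n=\av{\hat\lambda\,n^{-1}\sum_ik_i\varepsilon_i}$ is $O(h)$ uniformly on $\B$. The weights are nonnegative and sum to $\int_\X\hat f_X\le1$, so $H_n=o(h)$ uniformly by \eqref{km} and B5. This proves the first bound.

By B1 there is $c>0$ with
\begin{equation}\label{curv}
M(\beta_0)-M(\beta)\ge c\min(1,\|\beta-\beta_0\|^2),\qquad\beta\in\B .
\end{equation}
So the continuous function $M_n$ eventually attains its maximum over $\B$, and does so only in the interior of $\B_0$. The second bound follows from \eqref{curv} and $M(\beta_0)-M(\hat\beta)\le2\sup_\B|M_n-M|$. \qed

\subsection*{Proof of Theorem 2}

We first treat the Hessian, uniformly on $\B_0$. By \eqref{chain} and Lemma \ref{l2}, $\nabla^2(P_n-M)=O(h)$ and $\nabla^2Q_n=o(1)$. By Lemma \ref{l3}(a) and B6, $\nabla^2(N_n+H_n)=o_p(1)$. Hence
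\begin{equation}\label{hess}
\sup_{\B_0}\|\nabla^2M_n-\nabla^2M\|=o_p(1).
\end{equation}

Next we treat the gradient at $\beta_0$. Since $\nabla M(\beta_0)=0$, we have $\nabla P_n=\av{(\partial r)\dot q(\hat f_X-f_X)}$. This is an average of bounded i.i.d.\ terms with mean $O(\gamma\|h_1\|)$. Lemma \ref{l2} gives
\[
\nabla Q_n=\av{(\partial\hat e)\lambda_n\dot q}+O(h^2).
\]
The first term on the right is an i.i.d.\ average with mean $O(h^2)$. By \eqref{env} and \eqref{key}, its variance is $\lesssim n^{-1}E\av{\bar k_1}^2\lesssim(nh)^{-1}$. As $(nh)^{-1/2}=o(h^2)$ under B6, we get $\nabla(P_n+Q_n)=O_p(b_n)$. With Lemma \ref{l3}(a),
\[
\nabla M_n(\beta_0)=\nabla N_n(\beta_0)+O_p(b_n)+o_p\{(nh^3)^{-1/2}\}.
\]
Eventually $\nabla M_n(\hat\beta)=0$. Integrating the Hessian along the segment from $\beta_0$ to $\hat\beta$, and using Theorem \ref{t1} and \eqref{hess}, gives $\hat\beta-\beta_0=-\{D+o_p(1)\}^{-1}\nabla M_n(\beta_0)$. Lemma \ref{l3}(b) with $j=1$ finishes the proof. \qed

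\subsection*{Proof of Theorem 3}

(a) Expand $M$ about $\beta_0$ and $M_n$ about $\hat\beta$, where their gradients vanish. By \eqref{hess}, each of the two differences has the form $\frac12(\hat\beta-\beta_0)^T\{-D+o_p(1)\}(\hat\beta-\beta_0)$. By Theorem \ref{t2}, $nh^3$ times this converges in distribution to $\frac12V^T(-D)^{-1}V$, where $V\sim\mathcal N(0,\Gamma_1)$. Diagonalizing the covariance of $(-D)^{-1/2}V$ gives the stated law.

(b) By (a) and B6, $M_n(\hat\beta)-M_n(\beta_0)=o_p\{(nh)^{-1/2}\}$. At $\beta_0$, Lemma \ref{l2} gives
\[
P_n+Q_n=\av{r\hat f_X+\hat e\lambda_n}+o(h^3),
\]
and $h^3=o\{(nh)^{-1/2}\}$ because $nh^7\le nh^3b_n^2\to0$. By \eqref{env} and \eqref{key}, the first term on the right is an average of bounded i.i.d.\ variables. Call its mean $M(\beta_0)+\mu_n$; then $\mu_n=O(\|h_1\|+h^2)$ by Lemma \ref{l2}. Its deviation from the mean is $O_p(n^{-1/2})$, and so is $H_n$. Therefore
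\[
M_n(\hat\beta)-M(\beta_0)-\mu_n=N_n(\beta_0)+o_p\{(nh)^{-1/2}\},
\]
and Lemma \ref{l3}(b) with $j=0$ applies. \qed

\subsection*{Proof of Theorem 4}

Condition C5 gives $s_nh^2\to0$. Since $|h_1|\lesssim h$, it follows that $n|h_1|^6\to0$, and so
\[
s_n^2\log n/(nh)=s_nh^2\cdot|h_1|\log n\to0 .
\]
By Lemmas \ref{l2} and \ref{l3}(a),
\[
\eta_n:=\sup_{\B_0}|M_n-P_n|=O_p\big[h^2+\{\log n/(nh)\}^{1/2}\big]=o_p(1/s_n).
\]
Put $\delta=\|\hat\beta-\beta_0\|$. We have $\nabla(P_n-M)=O(h)$ uniformly on $\B_0$. Hence the maximality of $\hat\beta$ and \eqref{curv} eventually give
\[
-2\eta_n\le P_n(\hat\beta)-P_n(\beta_0)\le O(h)\delta-c\delta^2\le O(h^2)-c\delta^2/2 .
\]
Thus $\delta^2$ and $M_n(\hat\beta)-P_n(\beta_0)$ are $O(\eta_n+h^2)=o_p(1/s_n)$. Take $m_n=EP_n(\beta_0)$. Then $P_n(\beta_0)-m_n=O_p(n^{-1/2})=o_p(1/s_n)$, which completes the proof. \qed

\section*{A2. Proofs of Lemmas}

\subsection*{Proof of Lemma 1}

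This is the usual discretization argument. At a fixed point, the centered summands are bounded by $2\alpha_n$ and have total variance at most $c\alpha_n$. By Bernstein's inequality and $\alpha_n\log n\le1$, their sum exceeds $y(\alpha_n\log n)^{1/2}$ in absolute value with probability at most $2n^{-y^2/(2c+4y/3)}$. An $n^{-c-2}$-net of $\Theta$ needs only polynomially many points, so a union bound over it succeeds for a large constant $y$. Passing to the nearest net point changes the centered sum by at most $2/n$. \qed

\subsection*{Proof of Lemma 2}

Apply Lemma \ref{l1} on $J\times\X$, taking $n\zeta_i$ to be each of
\[
K_{h_1}(X_i-x),\qquad \bar k_i,\qquad k_i\varepsilon_i,\qquad h^j\partial^jk_i,\qquad h^{j-1}\partial^je_i\qquad(0\le j\le2).
\]
All bandwidths exceed $1/n$, so the Lipschitz constants are polynomial in $n$. By \eqref{env} we may take $\alpha_n\asymp(n|h_1|h)^{-1}$, and then $(\alpha_n\log n)^{1/2}=o(h)$ by B5. By Borel--Cantelli, each of these averages is uniformly within $o(h)$ of its mean. In particular,
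\begin{equation}\label{dev}
\hat f_X-E\hat f_X=o(h),\qquad \partial^j(\hat f-E\hat f)=o(h^{1-j}),\qquad \partial^j(\hat e-E\hat e)=o(h^{2-j}).
\end{equation}
It remains to bound the means. Extend functions on $\Z\times\X$ by zero and put
\[
\K\psi(z,x)=\iint\psi(z+ht,x+h_1\circ u)K(t)K_{[p]}(u)\,dt\,du .
\]
Then $E\hat f=\K f$ and $E\hat e=\K(rf)-r\K f$. Since $\X$ is a rectangle,
\begin{equation}\label{vol}
\mathrm{vol}\{x\in\X:x+h_1\circ u\notin\X\}\lesssim\|h_1\|\,\|u\| .
\end{equation}

(a) The Lipschitz property of $f_X$ and \eqref{vol} give $\int_\X|E\hat f_X-f_X|=O(\|h_1\|)$. On $J\times\X$ we have $\K f=f\,\K1+O(h)$, and $\K1\ge3^{-p-1}$ by symmetry of $K$. So $E\hat f$ is bounded away from zero. The remaining assertions follow from the deviations above, \eqref{env} and $E(k_i\varepsilon_i)=0$.

(b) Put
\[
\pi(x)=\int K_{[p]}(u)I(x+h_1\circ u\in\X)\,du,\qquad
\theta(x)=\int\|u\|K_{[p]}(u)I(x+h_1\circ u\notin\X)\,du .
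\]
Then $\pi\ge3^{-p}$, $\theta$ is bounded, and $\int_\X\theta=O(h)$ by \eqref{vol}. Let $z\in J_0$, so that $z$ is a fixed distance from any endpoint of $\Z$. For bounded Lipschitz $\psi$ we have $\K\psi-\pi\psi=O(h)$. If $\psi$ also has bounded second derivatives, Taylor's formula improves this to $O(h^2+h\theta)$. Indeed, the linear terms integrate to zero over $\mathbb R^{p+1}$ by symmetry. Restricting $t$ costs $O(h^3)$ by B4, and restricting $u$ costs $O(h\theta)$.

For $\psi=f$ or $\psi=rf$ and $j\le2$, integration by parts gives $\partial^j\K\psi=\K\partial^j\psi+O(h^2)$. Here the boundary terms involve $K_h$ and its derivative at points bounded away from zero, and B4 makes them $O(h^2)$. Hence $\partial^j(\K\psi-\pi\psi)$ is $O(h^2+h\theta)$ for $j\le1$ and $O(h)$ for $j=2$. The same bounds hold for $\partial^jE\hat e$, because
\[
E\hat e=\{\K(rf)-\pi rf\}-r(\K f-\pi f).
\]
We also have $\partial^jE\hat f=O(1)$, $E\hat f=\pi f+O(h)$ and $E\hat f_X=\pi f_X+O(h)$. So $\lambda_n\to\lambda$, and \eqref{dev} with the quotient rule gives the other assertions. \qed

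\subsection*{Proof of Lemma 3}

(a) By \eqref{chain}, \eqref{env} and Lemma \ref{l2}, $h^j\|\nabla^jw_i\|\lesssim\av{\bar k_i}/n$ on $\B_0$. So \eqref{key} and Lemma \ref{l2}(a) give
\[
\max_ih^j\|\nabla^jw_i\|\lesssim\frac1{nh},\qquad \sum_ih^j\|\nabla^jw_i\|\lesssim1 .
\]
The second inequality and \eqref{km} bound $\nabla^jH_n$.

Now condition on the whole sequence $(Z_i,X_i,R_i)_{i\ge1}$. The weights become fixed, and the $\varepsilon_i$ are independent, centered and bounded. Since $\hat f$ is bounded below and $K,g,\phi$ are $C^3$, the Lipschitz constants of the $\nabla^jw_i$ are polynomial in $n$. Apply Lemma \ref{l1} to each entry of $\zeta_i=h^j(\nabla^jw_i)\varepsilon_i$, with $\alpha_n\asymp(nh)^{-1}$. Borel--Cantelli gives the bound on $\nabla^jN_n$.

(b) Work at $\beta_0$, and read $\dot q^j$ as $1$ for $j=0$ and $\dot q$ for $j=1$. The variable in question is $(nh)^{-1/2}\sum_i\hat U_i\varepsilon_i$, where
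\[
\hat U_i=h^{j+1}\av{\partial^j(k_i\hat\lambda)\,\dot q^j}.\qquad\text{Put}\quad U_i=h^{j+1}\av{(\partial^jk_i)\lambda\,\dot q^j}.
\]
By \eqref{env} and Lemma \ref{l2}, $\|\hat U_i-U_i\|\le o(1)\,h\av{\bar k_i}$ uniformly in $i$. The error from replacing $\hat U_i$ by $U_i$ therefore has conditional mean zero and conditional variance $o(1)\,hn^{-1}\sum_i\av{\bar k_i}^2$. This is $o(1)$ by \eqref{key} and Lemma \ref{l2}(a).

The $U_i\varepsilon_i$ are i.i.d., centered and uniformly bounded, and $nh\to\infty$. By Lindeberg's theorem it suffices to show that $h^{-1}E(U_1U_1^T\varepsilon_1^2)\to\Gamma_j$. When $(Z_1,X_1,R_1)=(q(y)+ht,y,1)$, the substitution $x=y-h_1\circ u$ shows that $U_1$ equals
\[
U(t,y)=(-1)^j\int K^{(j)}\Big\{t+\frac{q(y)-q(x)}h\Big\}\lambda\{q(x),x\}\,\dot q(x)^jI(x\in\X)K_{[p]}(u)\,du .
\]
For $y$ interior to $\X$, this converges to $(-1)^jL_y^{(j)}(t)\lambda\{q(y),y\}\dot q(y)^j$. Moreover $|K^{(j)}(t+t')|\lesssim(1+|t'|)/(1+|t|)$ and $|q(y)-q(x)|/h\lesssim\|u\|$, so $\|U(t,y)\|\lesssim(1+|t|)^{-1}$. Dominated convergence now yields
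\[
h^{-1}E(U_1U_1^T\varepsilon_1^2)=\int_\X\int_{\mathbb R}U(t,y)U(t,y)^T\,(vf)\{q(y)+ht,y\}\,dt\,dy\longrightarrow\Gamma_j ,
\]
as required. \qed

\end{document}
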